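# Full counting statistics of a quantum front in a quasiperiodic chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free fermions released from a step are studied in the Aubry–André chain with a Diophantine frequency, where the spectrum is a Cantor set and there is no smooth dispersion relation. For a sufficiently weak potential, we prove that the counting statistics at the edge of the front converges to that of the Gaussian unitary ensemble. At every potential strength in the extended phase, its generating function is asymptotically a product of such random matrix factors, provided that time avoids a set of logarithmic density zero. Their widths are $t^{1/3}$ up to logarithms. The proof applies to all reflectionless chains with rapidly decaying, well separated gaps. In this larger class the exceptional times cannot be dropped: we construct an almost periodic chain, with modulated hopping allowed, in which a different law appears along a sequence of times.

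---

The front that forms when the filled half of a fermionic chain is opened to the empty half is one of the few nonequilibrium objects whose quantum noise is known in full. Eisler and Rácz [1] showed that, on the scale $t^{1/3}$, its full counting statistics (FCS) is that of the largest eigenvalues of the Gaussian unitary ensemble (GUE). In particular, the leading particle follows the Tracy–Widom law [2]. The underlying Airy kernel has since been found for other initial states [3], and its fate under interactions has been examined [4].

For free particles, the derivation rests on a cubic expansion of a smooth dispersion relation about the fastest mode. Such an expansion is also available in periodic media [5], and split Fermi seas are known to give powers of the Tracy–Widom law [6]. Ballistic transport, however, does not require a smooth dispersion. The Aubry–André chain [7] has a dense set of gaps [8], and yet wave packets in its extended phase move ballistically [9]. For weak potentials their amplitude is bounded by $t^{-1/3+o(1)}$ [10], and numerical density profiles after a step resemble those of the clean chain [11]. These results do not determine the statistics of the edge, which seems not to have been considered.

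Here we ask whether the random matrix statistics survives when there are gaps arbitrarily close to every mode. We first express the FCS through the spectrum alone, using the function theory of Sodin and Yuditskii [12]. We then show that the fastest modes are repelled by the gaps. As a consequence, no nonresonance assumption on these modes is needed, except at rare times.

We consider the Hamiltonian

$$
\hat H=\sum_{m\in\mathbb Z}\left[-a_m(c_m^\dagger c_{m+1}+c_{m+1}^\dagger c_m)+V_m c_m^\dagger c_m\right] \tag{1}
$$

with bounded $a_m>0$ and $V_m$, and denote its one-particle matrix by $h$. At $t=0$ exactly the sites $m\le0$ are occupied. The number $\hat N_n$ of particles on the sites $m\ge n$ then has the generating function [1]

$$
\chi(\lambda,n,t)=\langle e^{i\lambda \hat N_n(t)}\rangle=\det\left[1+(e^{i\lambda}-1)BB^\dagger\right],\qquad B=\Pi_{\ge n}\,e^{-iht}\,\Pi_{\le0}, \tag{2}
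$$

where the $\Pi$ are projections on half-lines. The $p$th particle lies to the left of $n$ exactly when $N_n<p$, so (2) also gives its distribution.

Let $\Sigma$ be the spectrum of $h$. Let $I_0$ be the complement of its convex hull, and let $I_1,I_2,\dots$ be its bounded gaps, where some indices may be left unused. For $\operatorname{Im}z>0$, let $\psi_\pm(m,z)$ be the solutions of $h\psi=z\psi$ that decay at $\pm\infty$. We call the chain *admissible* if the following two conditions hold.

* (A1) It is reflectionless: for almost every $E\in\Sigma$, the solutions $\psi_\pm(\cdot,E+i0)$ are complex conjugates up to normalization.
* (A2) For some positive constants, $|I_j|\le Ce^{-j^\beta}$ and $\operatorname{dist}(I_i,I_j)\ge cj^{-b}$ whenever $0\le i<j$.

By the Aubry–André chain we always mean

$$
a_m=\tfrac12,\qquad V_m=\Delta\cos2\pi(\alpha m+\theta),\qquad|\Delta|<1, \tag{3}
$$

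with any $\theta$ and with Diophantine $\alpha$, that is, $\operatorname{dist}(q\alpha,\mathbb Z)\ge c|q|^{-\tau}$ for integers $q\neq0$. This includes the golden mean and almost every $\alpha$.

This chain is admissible. Its Lyapunov exponent vanishes on $\Sigma$ [13], so Kotani theory gives (A1) for almost every $\theta$ [14]. The property is preserved under pointwise limits [15], and hence holds for all $\theta$. Each gap carries a distinct label $q$, and the integrated density of states $\mathcal N$ equals $q\alpha$ mod 1 there. The gap has length at most $Ce^{-c|q|}$ [16], and $\mathcal N$ is $\tfrac12$-Hölder continuous [17]. Ordering the gaps by $|q|$ gives (A2).

The role of the dispersion is taken by the Green function $\gamma(z)$ of the complement of $\Sigma$, with pole at infinity. For the chain (3) this is the Lyapunov exponent. Let $k(z)$ be analytic in the upper half-plane with $\operatorname{Im}k=\gamma$, and put $d\mu=\gamma(x)\,dx/\pi$, a measure carried by the gaps. As in the periodic case [5], the Poisson formula gives

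$$
k'(z)=\int\frac{d\mu(x)}{(x-z)^2},\qquad F_\eta(E):=\frac{\gamma(E+i\eta)}{\eta}=\int\frac{d\mu(x)}{(x-E)^2+\eta^2}. \tag{4}
$$

As $\eta\downarrow0$, $F_\eta$ increases to the inverse group velocity $F(E)=\int(x-E)^{-2}d\mu$. This function is infinite in every gap, but it is lower semicontinuous and therefore attains its minimum, which we call $1/v$. We call the minimizers the *fastest energies*. An energy $E$ is *nonresonant* if $\int|x-E|^{-5}d\mu<\infty$.

To describe the limits, define for $\kappa\ge0$

$$
\mathrm{Ai}_\kappa(x)=\int_{\mathbb R+i}\frac{du}{2\pi}\exp i\Big(xu+\frac{u^3}{3}-\frac{\kappa}{u-1}\Big),\qquad \chi_\kappa(\lambda,s)=\det\left[1+(e^{i\lambda}-1)AA^\dagger\right], \tag{5}
$$

where $A$ has the kernel $\mathrm{Ai}_\kappa(s+x+y)$ on $L^2(0,\infty)$. For $\kappa=0$, $AA^\dagger$ is the Airy kernel on $(s,\infty)$, and $\chi_0$ is the GUE generating function of [1]. The factor $e^{-i\kappa/(u-1)}$ is analytic and bounded by one in the upper half-plane. Hence $A$ is its $\kappa=0$ version multiplied by a contraction, and $\|A\|\le1$. We shall prove three results.

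**(I)** *Suppose that the chain is admissible and that all its fastest energies are nonresonant. Then there are finitely many of them, and for each $s$*

$$
\lim_{t\to\infty}\chi\big(\lambda,\lfloor vt+st^{1/3}\rfloor,t\big)=\prod_{E\ \mathrm{fastest}}\chi_0(\lambda,s/\ell_E),\qquad \ell_E^3=3v^4\!\int\frac{d\mu(x)}{(x-E)^4}. \tag{6}
$$

*There is $\Delta_0(\alpha)>0$ such that the chain (3) with $|\Delta|<\Delta_0$ satisfies the hypothesis, with $E=0$ as its only fastest energy. Its leading particle therefore has Tracy–Widom fluctuations.*

For $\Delta=0$ one finds $v=1$ and $\ell_0^3=1/2$, in agreement with [1].

**(II)** *Every admissible chain, and in particular (3) for every $|\Delta|<1$, has a set $\mathcal X$ of exceptional times with $\int_{\mathcal X\cap[1,T]}dt/t\le(\ln\ln T)^C$ for large $T$ and with the following property. As $t\to\infty$ outside $\mathcal X$,*

$$
\chi(\lambda,n,t)=\prod_{i=1}^{r}\chi_0\Big(\lambda,\frac{n-vt}{L_i}\Big)+o(1). \tag{7}
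$$

*Here $r$ and the $L_i$ depend only on $t$ and $\Sigma$, with $1\le r\le(\ln\ln t)^C$ and $ct^{1/3}\le L_i\le t^{1/3}(\ln t)^C$. The error is uniform for real $\lambda$ and $|n-vt|\le t^{1/3}(\ln t)^{C'}$, for any fixed $C'$.*

**(III)** *For every $\kappa>0$ there are an admissible almost periodic chain (1), times $t_l\to\infty$ and numbers $v_l,w_l>0$ such that*

$$
\chi\big(\lambda,\lfloor v_lt_l+sw_l\rfloor,t_l\big)\to\chi_\kappa(\lambda,s). \tag{8}
$$

*Along this sequence, (7) fails for every choice of $r$ and of widths $L_i\ge ct^{1/3}$.*

In the proofs, $X\lesssim Y$ means $X\le(\ln t)^CY$. We use the scales

$$
Q=e^{(\ln\ln t)^2},\qquad P=e^{(\ln\ln t)^3},\qquad\eta=t^{-1/3}/Q,\qquad H=t^{-1/3}P^{1/5}.
$$

Each of $\ln t$, $Q$, $P$, $t$ eventually exceeds every fixed power of the one before it. We take $n$ of order $t$ and introduce the phase $\varphi(z)=nk(z)-zt$ on the segment $\Gamma=\{E+i\eta:|E|\le\|h\|+1\}$. The *window* about a real point $e$ is the part of $\Gamma$ with $|E-e|\le t^{-1/3}Q^2$. Finally, $\omega(z)$ is the harmonic measure of $\mathbb R\setminus\Sigma$ seen from $z$ in the upper half-plane.

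The first step is to show that the phase determines the FCS. Suppose that there are $r\lesssim1$ points $e_i$, at mutual distances at least $H$, with the following properties.

* (a) $\omega(e_i+it^{-1/3})\le Ct^{-1/12}$.
* (b) On the window about $e_i$, up to a real constant,
$$\varphi(e_i+\epsilon_iu)=s_iu+\frac{u^3}3-\frac{\kappa}{u-1}+O(P^{-1/6}),$$
where $\kappa\ge0$ is fixed, $|s_i|\lesssim1$ and $t^{-1/3}\lesssim\epsilon_i\le Ct^{-1/3}$.
* (c) $\operatorname{Im}\varphi\ge Q$ on the rest of $\Gamma$.

We claim that then, uniformly,

$$
\chi(\lambda,n,t)=\prod_i\chi_\kappa(\lambda,s_i)+o(1). \tag{9}
$$

To prove this, write $e^{-iht}$ as a contour integral of $G=(h-z)^{-1}$ over a rectangle with top side $\Gamma$. The block $\Pi_{\ge n}G\,\Pi_{\le0}$ has rank one and equals $G_{n0}\,q_+\otimes q_-$. Here $q_+=\psi_+/\psi_+(n)$ on $m\ge n$, and $q_-=\psi_-/\psi_-(0)$ on $m\le0$. The other three sides stay away from $\Sigma$, so by the Combes–Thomas bound they contribute $O(e^{\eta t-cn})$ in trace norm.

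The functions $R=-a_{n-1}\psi_+(n-1)/\psi_+(n)$ and $\tilde R=a_{n-1}\psi_-(n-1)/\psi_-(n)$ are Herglotz functions, that is, they map the upper half-plane into itself. The resolvent identity gives

$$
G_{nn}=-\frac1{R+\tilde R},\qquad\langle q_+(z'),q_+(z)\rangle=\frac{R(z)-R(z')^*}{z-z'^*}. \tag{10}
$$

The mirror image $R_0$ of $R$ plays the same role for $G_{00}$ and $q_-$. With $p_\pm=q_\pm/\|q_\pm\|$ we obtain

$$
B\simeq\int_\Gamma\frac{dE}{2\pi i\,\eta}\,e^{-izt}\,b(z)\;p_+\otimes p_-,\qquad b^2=\Theta\,(G_{nn}\operatorname{Im}R)(G_{00}\operatorname{Im}R_0), \tag{11}
$$

where

$$
\Theta=\frac{G_{n0}^2}{G_{nn}G_{00}}=\prod_{m=0}^{n-1}\frac{\psi_+(m+1)}{\psi_+(m)}\,\frac{\psi_-(m)}{\psi_-(m+1)}.
$$

By (10), $|b|^2\le|\Theta|$.

To control $\Theta$ we need two known facts about the Green function $g(z,x)$ of the complement of $\Sigma$. By (A2), all but one of the gaps that meet a small interval $(E-y,E+y)$ with $E\in\Sigma$ have total length $o(y)$. The remaining gap lies on one side of $E$. Thus $\Sigma$ fills a fixed fraction of the interval, which means that it is a homogeneous set. The first fact is the standard boundary estimate for such sets [18]: for some $\sigma>0$ and bounded $z,x$,

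$$
g(z,x)\le C\ln\left[1+(d/|z-x|)^\sigma\right], \tag{12}
$$

where $d$ is the smaller of the distances of $z$ and $x$ from $\Sigma$.

The second fact is from [12]. For a homogeneous set, harmonic measure is absolutely continuous. Moreover, a Herglotz function that is meromorphic off $\Sigma$, with $\sum\gamma(x)<\infty$ over its finite poles, has no singular inner factor. This means that the logarithm of its modulus is the harmonic extension of its boundary values, plus $g(z,x)$ for each pole $x$, minus $g(z,x)$ for each zero.

Each of the $2n$ ratios in $\Theta$ is such a function, with at most one pole per gap and a simple zero at infinity. By (A1), $|\Theta|=1$ almost everywhere on $\Sigma$. The product telescopes, so its finite zeros and poles come from zeros of $G_{00}$ and $G_{nn}$. Each of these has at most one simple zero in a bounded gap and none in $I_0$. Therefore, uniformly in $n$,

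$$
S(z):=\ln\left|\Theta e^{-2ink}\right|,\qquad|S(z)|\le2\sum_{j\ge1}\sup_{x\in I_j}g(z,x). \tag{13}
$$

For $\operatorname{Im}z\ge1/t$, the terms with $j>(\ln t)^C$ sum to $O(1/t)$, and so $|S|\lesssim1$. By (c), the part of (11) outside the windows is then smaller than any power of $t$ in trace norm.

Now let $\mathcal D_i$ be the hyperbolic disc of radius $\ln P$ about $e_i+it^{-1/3}$. It contains the window and the point $e_i+iH$. By (a) and Harnack's inequality, $\omega\le t^{-c}$ on $\mathcal D_i$, and in particular $\operatorname{dist}(z,\Sigma)\le2\operatorname{Im}z$ there. For $x\in I_j$ we also have $\omega(z)\ge c\min(|I_j|,\operatorname{Im}z)^2/|z-x|^2$. Equations (12) and (13) thus give $S=O(t^{-c})$ on $\mathcal D_i$. It follows that on the window $\Theta e^{-2ink}$ is a constant of modulus one, up to $O(t^{-c})$.

For $R$ we use the value distribution method of Breimesser and Pearson [19, 15]. Let $\vartheta_J(\zeta)$ be the harmonic measure of a real interval $J$ seen from $\zeta$. By (A1), the bounded harmonic function $\vartheta_J(R)-\vartheta_J(-\tilde R^*)$ vanishes almost everywhere on $\Sigma$, so its modulus is at most $\omega$. Since $J$ is arbitrary, $|R+\tilde R^*|\le C\omega\operatorname{Im}R$ wherever $\omega$ is small. The harmonic function $R+\tilde R^*$ has $z$-derivative $R'$, whence

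$$
|R'(z)|\le C\omega(z)\operatorname{Im}R(z)/\operatorname{Im}z .
$$

Thus $R$ moves by only $O(t^{-c})$ in the hyperbolic metric as $z$ ranges over $\mathcal D_i$, and $G_{nn}\operatorname{Im}R=i/2+O(t^{-c})$. The same holds for $R_0$. On each window, up to a constant phase in $b$, we conclude that

$$
b=\tfrac12e^{ink}\left[1+O(t^{-c})\right],\qquad\langle p_\pm(z'),p_\pm(z)\rangle=\frac{2i\eta}{z-z'^*}+O(t^{-c}). \tag{14}
$$

If $z$ and $z'$ lie in different windows, replace the values of $R$ in (10) by those at $e_i+iH$ and $e_j+iH$. The Schwarz–Pick lemma then bounds the overlap by $C\eta/H\le P^{-1/5}$.

Up to $O(P^{-1/5})$, these are the overlaps of the functions $\sqrt{2\eta}\,e^{i(z-e_i)x}$, taken in a separate copy of $L^2(0,\infty)$ for each window. Insert these functions into (11), together with (14) and the main terms of (b). Extending the integrals to whole lines costs $O(e^{-cQ^3})$. The result is the direct sum of the operators with kernels $\epsilon_i\mathrm{Ai}_\kappa(s_i+\epsilon_i(x+y))$, which are unitarily equivalent to those in (5).

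To justify the substitution, let $\mathcal G_\pm$ be the Gram operators of $p_\pm$ on the windows, with respect to the measure $dE/\eta$. Their traces are $O(Q^4)$. The window part of (11) has the singular values of $\mathcal G_+^{1/2}U(\mathcal G_-^{T})^{1/2}$, where $U$ is multiplication by a bounded function. Since $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for positive operators, the substitution changes this operator by $O(Q^4P^{-1/10})$ in Hilbert–Schmidt norm. By Mirsky's inequality, the squared singular values change by $O(Q^8P^{-1/10})=o(1)$ in $\ell^1$. Both sides of (9) are products of factors $1+(e^{i\lambda}-1)\nu$ over squared singular values $\nu\in[0,1]$. These factors have modulus at most one, and (9) follows.

The second step is to understand $F$ near its minimum. Call $W_j=\mu(I_j)$ the *weight* of a gap, with $W_0=\infty$. For $I_j=(x_1,x_2)$, compare $\gamma$ with $\operatorname{Re}\sqrt{(z-x_1)(x_2-z)}$ in a large disc slit along $\mathbb R\setminus I_j$. The maximum principle gives $\gamma(x)\ge c\sqrt{(x-x_1)(x_2-x)}$ in the gap. Consequently

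$$
c|I_j|^2\le W_j\le C|I_j|. \tag{15}
$$

If $D=\operatorname{dist}(E,I_j)+\eta$ is less than $|I_j|/10$, the same bound shows that the gap contributes at least $c(|I_j|/D)^{1/2}$ to $F_\eta(E)$. Hence, whenever this contribution is at most $2/v$,

$$
|I_j|\le C\left[\operatorname{dist}(E,I_j)+\eta\right]. \tag{16}
$$

This includes the case $\eta=0$. For bounded $E$ it also holds for $I_0$, with $|I_0|$ read as 1, by comparison with the Green function of the convex hull of $\Sigma$.

Light gaps can be avoided. Consider the gaps of weight at most a small number $\delta$. By (A2), their sum $Y=\sum W_j^{1/3}$ satisfies $Y^3\le\delta|\ln\delta|^{C}$. Discard the points within $yW_j^{1/3}/(8Y)$ of each such $I_j$. If $y^2\ge\delta|\ln\delta|^C$, with $C$ enlarged, then by (15) the discarded set has measure at most $y/2$. Outside it,

$$
\sum_{W_j\le\delta}\int_{I_j}\frac{d\mu(x)}{(x-E)^2}\le\frac{\delta|\ln\delta|^C}{y^2}. \tag{17}
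$$

In particular, $F$ is finite somewhere, so $v>0$.

A *truncation* $f$ of $F$ is obtained by removing some bounded gaps from the integral. On intervals free of the remaining gaps, $f''\ge c$ because of $I_0$, and $F_\eta\ge f-\eta^2f''/6$. Suppose that the removed gaps have weights at most $\delta$ and that the others are at distance at least $4y$ from $E$, with $y$ as above. There is $y'\in[y,2y]$ such that (17) holds at both points $E\pm y'$. Since $F\ge1/v$ at these points, Taylor's formula yields

$$
f(E)\ge\frac1v-Cy^2f''(E)-\frac{\delta|\ln\delta|^C}{y^2}. \tag{18}
$$

The energies that matter at time $t$ form the set

$$
Z_t=\left\{|E|\le\|h\|+1:\ F_\eta(E)\le1/v+t^{-2/3}Q^3\right\},
$$

which contains the fastest energies. Call $t$ *regular* if there are a truncation $f$ and $r\lesssim1$ points $e_i$ with the following properties. The removed weight is at most $t^{-4/3}P^{-1/2}$ in total. The $e_i$ are at distance at least $H$ from each other and from the remaining gaps. Every point of $Z_t$ is within $t^{-1/3}Q^2$ of some $e_i$. Finally,

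$$
|f(e_i)-1/v|\le t^{-2/3}P^{-1/3},\qquad|f'(e_i)|\le t^{-1/3}P^{-1/3},\qquad f''(e_i)\lesssim1. \tag{19}
$$

At regular times, (7) holds with $L_i^3=v^4tf''(e_i)/2$. To see this, we check (a)–(c) for $|n-vt|\lesssim t^{1/3}$. By (16) and (19), a remaining gap at distance $d\le t^{-1/4}$ from $e_i$ has weight $\lesssim d^4\le1/t$. By (15) and (A2), all gaps within $t^{-1/4}$ of $e_i$ then have total length $\lesssim t^{-1/2}$, which gives (a).

On a window, the removed gaps change $nk$ by $O(QP^{-1/2})$. The rest of $k$ is real and analytic near $e_i$, with derivative $f$ and with $|f'''|\lesssim1/H$. Its Taylor expansion gives (b), with $\kappa=0$, $\epsilon_i=v/L_i$ and $s_i=(n-vt)/L_i$. Outside $Z_t$ we have $\operatorname{Im}\varphi=\eta(nF_\eta-t)\ge cQ^2$, which gives (c).

We can now prove (I). Let $E$ be a nonresonant fastest energy, and let $f_D$ be the truncation that removes the gaps closer to $E$ than $D$. By (16), these gaps lie within $CD$ of $E$. Their contribution to $\int|x-E|^{-p}d\mu$ is therefore $O(D^{5-p})$ for $0\le p\le4$. With $M_p=\int(x-E)^{-p}d\mu$ and $|\xi|\le D/2$, we get

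$$
f_D(E+\xi)=1/v+2M_3\xi+3M_4\xi^2+O(D^3).
$$

By (17), there are $\xi$ of either sign, with $D/4\le|\xi|\le D/2$, at which $F-f_D=O(D^2)$. Minimality then forces $M_3=0$. Taking $D=2|\xi|$ gives, for small $\xi$,

$$
F_\eta(E+\xi)\ge1/v+2M_4\xi^2-C\eta^2 .
$$

With $\eta=0$, this shows that the compact set of fastest energies is discrete, and hence finite. Outside any neighbourhood of it, Dini's argument gives $F_\eta\ge1/v+c$ for small $\eta$. Thus $Z_t$ lies within $O(t^{-1/3}Q^{3/2})$ of the fastest energies. Take these as the $e_i$ and remove the gaps within $D=t^{-3/10}$ of them. The removed weight is $O(t^{-3/2})$, while $f(e_i)=1/v+O(t^{-9/10})$, $f'(e_i)=O(t^{-3/5})$ and $f''(e_i)\to6M_4$. Every large time is therefore regular, and (6) follows.

For the Aubry–André chain, the shift $\theta\to\theta+1/2$ turns $h$ into a unitary copy of $-h$. Hence $\mu$ is even and $\mathcal N(0)=1/2$. For small $\Delta$, the bound $Ce^{-c|q|}$ on the gaps holds with constants independent of $\Delta$ [16]. The Thouless formula $\gamma(z)=\int\ln|2(z-x)|\,d\mathcal N(x)$ gives

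$$
yF_y(0)\ge\gamma(iy)-\gamma(0)\ge c\,[\mathcal N(y)-\mathcal N(-y)].
$$

If $y\le1/2$ and $F_y(0)\le2$, every gap meeting $[-y,y]$ thus has $\operatorname{dist}(2q\alpha,\mathbb Z)\le Cy$, so that $|q|\ge cy^{-1/\tau}$. It follows that, uniformly in small $\Delta$,

$$
\mu([-y,y])\le Cy^6. \tag{20}
$$

The function $F_y(0)$ is continuous and decreasing in $y$. For fixed $y$, it tends to $\operatorname{arsinh}(y)/y<1$ as $\Delta\to0$. Suppose that it equals 2 at some $y_*>0$. Then (20) holds on $[y_*,1/2]$, so $\int(x^2+y_*^2)^{-2}d\mu\le C$. Consequently $2\le F_y(0)+Cy^2$ for all $y$, which is impossible for a fixed small $y$ once $\Delta$ is small. Hence (20) holds for all $y\le1/2$, and $E=0$ is nonresonant.

Each bounded gap has length $O(\Delta)$, so their total weight tends to zero with $\Delta$. By (20), so does their contribution to $\int x^{-4}d\mu$. The contribution of $I_0$ stays bounded below. Symmetrizing in $x$ and writing $\xi=E^2/x^2$, we find for $E\in\Sigma$

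$$
F(E)-F(0)=E^2\!\int\frac{3-\xi}{(1-\xi)^2}\,\frac{d\mu}{x^4}\ \ge\ E^2\left[3\int_{I_0}\frac{d\mu}{x^4}-\frac18\int_{\mathbb R\setminus I_0}\frac{d\mu}{x^4}\right].
$$

The bracket is positive for small $\Delta$, which completes the proof of (I).

At stronger potentials we do not know where the fastest energies lie. The proof of (II) uses instead the repulsion announced above:

$$
E\in Z_t,\quad j\ge1,\quad W_j\ge t^{-4/3}P\qquad\Longrightarrow\qquad\operatorname{dist}(E,I_j)\gtrsim W_j^{1/4}. \tag{21}
$$

To prove it, let $\sqrt T\le t\le T$, and call a gap *visible* if its weight is at least $T^{-10}$. By (A2), visible gaps are at least $8\rho$ apart, where $\rho=(\ln T)^{-C}$.

Write $W=W_j$, and suppose that the distance in (21) is below $W^{1/4}/K$, where $K$ is a large power of $\ln T$. By (16), the gap contributes at least $cK^2W^{1/2}$ to $F_\eta(E)$. In particular, $W^{1/2}\le C/K^2$. Let $f$ be the truncation that removes this gap and all invisible ones. The remaining gaps are at least $4\rho$ away from $E$, so $f''(E)\le C\rho^{-2}$. Applying (18) with $\delta=W$ and $y=W^{1/4}K^{-1/2}$, we get

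$$
F_\eta(E)\ge1/v+W^{1/2}\left[cK^2-K(\ln T)^C-C\rho^{-2}\right]\ge1/v+W^{1/2}.
$$

Since $W^{1/2}\ge t^{-2/3}P^{1/2}$, this contradicts $E\in Z_t$ and proves (21).

Next we show that few visible gaps come close to the union $Z$ of the sets $Z_t$ with $\sqrt T\le t\le T$. Let $f_0$ retain only the gaps of weight at least $1/Q(T)$. These leave $N\le(\ln\ln T)^C$ bands. By (15) and (16), $Z$ is at distance at least $c/Q(T)$ from the retained gaps, so $f_0\le1/v+T^{-1/4}$ on $Z$.

If two points of $Z$ in one band were $\rho$ or more apart, convexity would give $f_0\le1/v-c\rho^2$ on the middle third between them. By (17), with $\delta=1/Q(T)$ and $y=\rho/3$, we would have $F<1/v$ somewhere, which is impossible. Thus $Z$ is covered by $N$ intervals of length $\rho$. Enlarge each by $\rho$ on both sides. An enlarged interval meets at most one visible gap, which we call *near*.

At time $t$, let $f$ remove the invisible gaps and the near gaps of weight below $t^{-4/3}$. As $t$ varies in $[\sqrt T,T]$, at most $N+1$ functions $f$ occur. Each has at most two local minima in each enlarged interval. We put $t$ into $\mathcal X$ in either of two cases:

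* some near gap has weight between $t^{-4/3}/P$ and $t^{-4/3}P$;
* one of these minimum values exceeds $1/v$ by an amount between $t^{-2/3}/P$ and $t^{-2/3}P$.

These times have logarithmic measure $O(N^2\ln P(T))$. Summing over $T=2^{2^l}$ gives the bound stated in (II).

It remains to show that every other large $t$ is regular. The bound on the removed weight is clear. Let $E\in Z_t$. The remaining near gaps obey (21), and the other remaining gaps are at least $\rho$ away. All of them are therefore farther than $2H$ from $E$, and $c\le f''\lesssim1$ within $t^{-1/3}Q^2$ of $E$. In this range, (18) with $\delta=t^{-4/3}/P$ and $y=\delta^{1/4}$ gives $f\ge1/v-t^{-2/3}P^{-1/3}$. On the other hand, $f(E)\le1/v+2t^{-2/3}Q^3$.

Comparing $f$ at $E$ and at $E\pm t^{-1/3}Q^{3/2}$, we obtain $|f'(E)|\lesssim t^{-1/3}Q^{3/2}$. Hence $f$ has a local minimum $e$ with $|e-E|\lesssim t^{-1/3}Q^{3/2}$. Since $t\notin\mathcal X$, its value is at most $1/v+t^{-2/3}/P$, so (19) holds. At most $2N$ points $e$ arise in this way, and any two are separated by a remaining gap. This proves (II).

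The argument locates the possible obstruction: a gap of weight about $t^{-4/3}$ at a distance about $t^{-1/3}$ from the fastest mode. To prove (III), we open such gaps one after another. Start from $\Sigma_1=[-1,1]$. Suppose that $\Sigma_l$ has finitely many gaps and a single fastest energy $E_l$, with velocity $v_l$ and constant $\ell_{E_l}$ as in (6). For a large time $t_l$, put $w_l=\ell_{E_l}t_l^{1/3}$ and $\epsilon=v_l/w_l$. Obtain $\Sigma_{l+1}$ by opening a gap centred at $E_l+\epsilon$, with its length tuned so that its weight is $W=\kappa\epsilon/(v_lt_l)$. By (15), this length is $O(t_l^{-2/3})$.

The increase of $\gamma$ solves the Dirichlet problem off $\Sigma_l$ with data on the new gap. It is therefore $O(W)$ on the old gaps. The inverse velocity increases everywhere, and for fixed real $u\neq1$ it becomes

$$
F(E_l+\epsilon u)=\frac1{v_l}+\frac{1}{v_lt_l\epsilon}\left[u^2+\frac{\kappa}{(u-1)^2}+o(1)\right].
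$$

The function $u^2+\kappa/(u-1)^2$ has two unequal local minima. Denote the lower value by $-s_0>0$. For large $t_l$, the set $\Sigma_{l+1}$ again has a single fastest energy, and $(v_{l+1}-v_l)t_l/w_l$ is as close to $s_0$ as we wish.

The distance from the new gap to the old ones is bounded below independently of $t_l$. We may thus assign it an index $j$ that satisfies the separation condition in (A2), and then take $t_l$ so large that its length is below $e^{-j}$. We also let the later times grow so fast that the later gaps change $\gamma$ and $v$ by at most $t_l^{-3}$ and have total length at most $1/t_l$. The set $\Sigma=\bigcap\Sigma_l$ satisfies (A2), and its velocity is $\lim v_l$ by Dini's argument. Like every homogeneous set, it is the spectrum of a reflectionless almost periodic chain (1) [12].

Take $t=t_l$, $n=\lfloor v_lt_l+sw_l\rfloor$ and the single point $e_1=E_l$. Condition (a) holds by construction. Condition (c) holds for $\Sigma_l$ by the proof of (I), and opening gaps only increases $\operatorname{Im}\varphi$. On the window, the new gap adds $-\kappa/(u-1)+O(t^{-c})$ to the cubic phase of $\Sigma_l$, which gives (b). Thus (9) yields (8), locally uniformly in $s$.

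Suppose that (7) also held along this sequence. Let $\mathcal F_\kappa(s)=\det(1-AA^\dagger)$, so that $\mathcal F_0$ is the Tracy–Widom distribution function and $\mathcal F_\kappa\ge\mathcal F_0>0$. The choice $n=\lfloor vt_l\rfloor$ shows that $r$ stays bounded. Along a subsequence, $r$ is constant and $L_i/w_l\to\ell_i\in[0,\infty]$. We would then have

$$
\mathcal F_\kappa(s)=\prod_i\mathcal F_0\big((s-s_0)/\ell_i\big),\qquad s>s_0 .
$$

The saddle point $u=i\sqrt x$ in (5) gives $\mathrm{Ai}_\kappa(x)/\mathrm{Ai}(x)\to1$ as $x\to\infty$. Hence $\ln[1-\mathcal F_\kappa(s)]=-\frac43s^{3/2}+O(\ln s)$ for every $\kappa\ge0$. Matching the tails forces $\max\ell_i=1$ and then $s_0=0$. This contradiction completes the proof of (III).

We have shown that the GUE statistics of a quantum front does not depend on a smooth dispersion relation. In admissible chains, the velocity and the curvature are replaced by the second and fourth inverse moments of $\gamma$ over the gaps. Both depend on the spectrum alone, so the phase $\theta$ and the local environment of the counting site drop out. At the times covered by (II), each of the leading particles lies within $t^{1/3}(\ln t)^C$ of $vt$ with probability tending to one, throughout the extended phase of (3).

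Several questions remain open. The chain in (III) is specially constructed, and we do not know whether the Aubry–André chain itself has a resonant fastest energy for some $|\Delta|<1$. Nor have we determined the number of factors in (7) beyond weak coupling. Finally, the spectrum has measure zero at $|\Delta|=1$, where the present method does not apply. It would be interesting to find what replaces the random matrix statistics as this point is approached.
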